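\documentclass{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[A direct proof of weak unchaining]{A direct proof that $\alpha$-unchaining single linkage is weakly unchaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mart\'inez-P\'erez proved that the hierarchical clustering method $SL(\alpha)$ separates two sets with dense cores when a single edge joins them. We derive this theorem in a few lines from the merging rule, with no auxiliary lemma, no chains of points and no ultrametric. The proof also covers the variant $SL^*(\alpha)$. We then show that his theorem on chaining through smaller blocks needs further hypotheses, and we prove a corrected version, which still implies that $SL^*(\alpha)$ is $\alpha$-bridge-unchaining.
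\end{abstract}

\maketitle

\begin{footnotesize}
Keywords: Hierarchical clustering, Rips complex, chaining effect, weakly unchaining.

MSC: 62H30, 68T10.
\end{footnotesize}

\tableofcontents

\section{Introduction}

A \textit{hierarchical clustering method} assigns to each finite metric space a nested family of partitions, one for each scale.

Kleinberg \cite{Kle} showed that three natural axioms for methods returning a single partition are incompatible. In the hierarchical setting, Carlsson and M\'emoli \cite{CM} found axioms that characterize single linkage. That method suffers from the \textit{chaining effect}: one short edge is enough to fuse two groups, however dense they are.

Mart\'inez-P\'erez \cite{M1} proposed two remedies, $SL(\alpha)$ and $SL^*(\alpha)$, which measure density by the dimension of a Rips complex. His main theorem on $SL(\alpha)$, \cite[Theorem 6.11]{M1}, says that two sets whose dense cores are joined by a single edge are kept apart, and that they are recovered exactly if their diameters are small enough. Thus $SL(\alpha)$ is \textit{weakly unchaining}. Further properties of these methods are studied in \cite{M2,M3}. We know of no proof of this theorem other than the one in \cite{M1}. All references to that paper are to its arXiv version.

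Our purpose is to simplify that proof. It estimates the ultrametric distance between two arbitrary points on opposite sides, through an auxiliary statement about the chains of points joining them. We examine only the simplex that would justify a merger across the two sides. That simplex determines its own vertices, bounds the scale from below, and forces both blocks to be dense. The chains and the division into ranges of scales are then unnecessary.

The final comparison of dimensions is the one in \cite{M1}. Checking that each merger respects a target partition is a standard way to analyse linkage algorithms; see, for instance, Balcan, Blum and Vempala \cite{BBV}. For exact recovery we use the union of two blocks as a simplex and, for $SL^*(\alpha)$, the completeness of the resulting graph. Both observations are used in \cite{M2} for ultrametric inputs.

The paper is organized as follows.

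Sections \ref{S:background} and \ref{S:methods} give the notation and the two methods. Section \ref{S:main} proves the main theorem and compares the two proofs. Section \ref{S:star}, which the main theorem does not need, treats $SL^*(\alpha)$ and corrects \cite[Theorem 7.6]{M1}. Section \ref{S:discussion} records what the argument uses.

\section{Background and notation}\label{S:background}

Throughout, $(X,d)$ is a finite metric space and $\alpha$ is a positive integer. The values of $d$, written $0=t_0<t_1<t_2<\cdots$, are called \textit{levels}. For nonempty subsets $C,C'$, we write $d(C,C')$ for the least distance between a point of $C$ and a point of $C'$, and $\#C$ for the cardinality of $C$.

The output of a method is a \textit{dendrogram} $\theta$. This is a family of partitions $\theta(t)$, $t\geq 0$, whose members are called \textit{blocks}. It starts with the singletons and ends with $\{X\}$, and blocks only grow: $\theta(t)$ refines $\theta(t')$ when $t\leq t'$.

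For $Y\subset X$, the simplices of the \textit{Rips complex} $F_t(Y)$ are the nonempty sets $\Delta\subset Y$ with $\diam\Delta\leq t$. We put $\dim\Delta=\#\Delta-1$, and $\dim F_t(Y)$ is the largest dimension of a simplex. It is nondecreasing in both $t$ and $Y$.

\section{$\alpha$-unchaining single linkage: $SL(\alpha)$ and $SL^*(\alpha)$}\label{S:methods}

Both methods of \cite{M1} start from the singletons and change the partition only at the levels. Suppose that the partition at $t_{h-1}$ has been built, and let $t=t_h$.

\begin{definition}
Let $C,C'$ be distinct blocks of that partition. A simplex $\Delta\in F_t(C\cup C')$ \textbf{links} them at level $t$ if it meets both and
\begin{equation}\label{link}
\alpha\cdot\dim\Delta\geq\min\{\dim F_t(C),\dim F_t(C')\}.
\end{equation}
The graph $G^t$ has the blocks as vertices and the linked pairs as edges.
\end{definition}

In \cite{M1} an edge must also satisfy $d(C,C')\leq t$, which follows from the existence of $\Delta$.

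The method $SL(\alpha)$ forms the partition at $t$ by merging each connected component of $G^t$ into one block. Its dendrogram is denoted by $\theta_\alpha$.

The method $SL^*(\alpha)$ treats each component $A$ of $G^t$ as follows. A block $C$ of $A$ is \textit{big} if $\alpha\cdot\#C\geq\#C'$ for every block $C'$ of $A$, and \textit{small} otherwise. Let $H(A)$ and $S(A)$ be the subgraphs induced by the big and the small blocks, respectively.
\begin{itemize}
\item Each component $K$ of $H(A)$ is merged into one block, together with those components of $S(A)$ that are adjacent to $K$ and to no other component of $H(A)$.
\item The remaining small blocks are left unchanged.
\end{itemize}
Its dendrogram is denoted by $\theta^*_\alpha$.

\section{Unchaining by $SL(\alpha)$}\label{S:main}

\begin{definition}\label{D:edge}
Let $X=B_1\cup B_2$ and $1\leq j\leq i$. The sets $B_1,B_2$ are $(t_j,t_i)$-\textbf{chained by the single edge} $\{x_0,y_0\}$ if $(x_0,y_0)$ is the only pair in $B_1\times B_2$ at distance at most $t_i$, and $d(x_0,y_0)=t_j$.

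They have \textbf{$\alpha$-dense cores} for a dendrogram $\theta$ if there are sets $N_1\subset B_1$ and $N_2\subset B_2$, with $x_0\in N_1$ and $y_0\in N_2$, such that each $N_s$ lies in a block of $\theta(t_{j-1})$ and satisfies $\dim F_{t_j}(N_s)>\alpha$.
\end{definition}

The sets $B_1,B_2$ are disjoint, since a common point would give a pair at distance $0$. The definition in \cite{M1} also imposes connectedness conditions on them. We do not need these, and omitting them only strengthens the results.

\begin{definition}
A method is \textbf{weakly unchaining for the parameter $\alpha$} if its dendrogram $\theta$ takes the value $\{B_1,B_2\}$ whenever $X=B_1\cup B_2$ and the sets $B_1,B_2$ are $(t_j,t_i)$-chained by a single edge, have $\alpha$-dense cores for $\theta$, and have diameters at most $t_i$.
\end{definition}

\begin{theorem}[{\cite[Theorem 6.11]{M1}}]\label{T:main}
Let $X=B_1\cup B_2$, where $B_1,B_2$ are $(t_j,t_i)$-chained by the single edge $\{x_0,y_0\}$ and have $\alpha$-dense cores $N_1,N_2$ for $\theta_\alpha$. Then $\theta_\alpha(t_i)$ refines $\{B_1,B_2\}$. If both sets have diameter at most $t_i$, then $\theta_\alpha(t_i)=\{B_1,B_2\}$.
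\end{theorem}

\begin{proof}
Suppose that, at a level $t\leq t_i$, a simplex $\Delta$ links a block $C\subset B_1$ to a block $C'\subset B_2$. All pairs in $(\Delta\cap C)\times(\Delta\cap C')$ are at distance at most $t$, so $\Delta=\{x_0,y_0\}$ and $t\geq t_j$. As blocks only grow, $C\supset N_1$ and $C'\supset N_2$, and \eqref{link} gives the contradiction
\[
\alpha\geq\min\{\dim F_t(C),\dim F_t(C')\}>\alpha .
\]
Hence, starting from the singletons, each step up to $t_i$ keeps every block inside $B_1$ or inside $B_2$.

If $\diam B_s\leq t_i$, any two blocks $C,C'\subset B_s$ of $\theta_\alpha(t_{i-1})$ are linked at level $t_i$ by the simplex $C\cup C'$, so $B_s$ becomes one block.
\end{proof}

\begin{corollary}
The method $SL(\alpha)$ has the weak unchaining property with parameter $\alpha$.
\end{corollary}

\begin{remark}\normalfont
Besides the comparison of dimensions, the proof in \cite{M1} has four ingredients.
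\begin{itemize}
\item[1)] The conclusion is translated into a lower bound on the ultrametric of $\theta_\alpha$, for every pair in $B_1\times B_2$.
\item[2)] Two points in one block are joined by a chain of points whose successive blocks satisfy \eqref{link}. This is \cite[Remark 4.2]{M1}. Its verification, left there to the reader, is an induction that splices chains inside earlier blocks with edges between them.
\item[3)] Every $t_i$-chain from $B_1$ to $B_2$ passes through $\{x_0,y_0\}$.
\item[4)] The scales below $t_j$, the level $t_j$ and the later levels are taken in turn, the last by repeating the argument for $t_j$.
\end{itemize}
The proof above dispenses with 1), 2) and 4), and replaces 3) by the inspection of one simplex. Its only induction is the recursion defining the method.
\end{remark}

\begin{remark}\normalfont
Dense cores are also necessary for the conclusion. No link joins the two sides below $t_j$, so the blocks $C\ni x_0$ and $C'\ni y_0$ of $\theta_\alpha(t_{j-1})$ lie in $B_1$ and $B_2$. If they are not $\alpha$-dense cores, then $\{x_0,y_0\}$ satisfies \eqref{link} at level $t_j$, and they are merged.
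\end{remark}

\section{Unchaining by $SL^*(\alpha)$}\label{S:star}

The next statement contains \cite[Corollary 6.13]{M1}.

\begin{corollary}\label{C:star}
Theorem \ref{T:main} holds with $\theta^*_\alpha$ in place of $\theta_\alpha$. In particular, $SL^*(\alpha)$ has the weak unchaining property with parameter $\alpha$.
\end{corollary}

\begin{proof}
The first paragraph of the proof is unchanged, because $SL^*(\alpha)$ merges blocks only within a component of $G^t$. Under the diameter hypothesis, the blocks in $B_s$ form a component $A$ of $G^{t_i}$ which is a complete graph. Then $H(A)$ is nonempty, connected and adjacent to every small block of $A$, so all of $A$ is merged.
\end{proof}

We turn to chaining through smaller blocks. Let $1\leq j\leq i$, suppose that
\begin{equation}\label{blocks}
\theta^*_\alpha(t_{j-1})=\{B_0,\dots,B_k,B'_1,\dots,B'_n,B''_1,\dots,B''_m\},
\end{equation}
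and put
\[
L=B_0\cup\bigcup_r B'_r,\qquad R=B_k\cup\bigcup_s B''_s,\qquad
\Pi=\{L,B_1,\dots,B_{k-1},R\}.
\]
We call $B_1,\dots,B_{k-1}$ the \textit{inner blocks}. Theorem 7.6 of \cite{M1} asserts that $\theta^*_\alpha(t_i)=\Pi$ if $t_i<2t_j$ and the following conditions, regrouped here, hold.
\begin{itemize}
\item[A)] Consecutive blocks $B_\ell$ are at distance $t_j$, and nonconsecutive ones are more than $t_i$ apart.
\item[B)] Each $B'_r$ is within $t_i$ of $B_0$ and of no other $B_\ell$. Each $B''_s$ is within $t_i$ of $B_k$ and of no other $B_\ell$.
\item[C)] $\alpha\cdot\#B_\ell<\max\{\#B_0,\#B_k\}<\alpha\min\{\#B_0,\#B_k\}$ for every inner block $B_\ell$.
\item[D)] $\dim F_{t_i}(C)<\alpha$ for every block $C\neq B_0,B_k$ in \eqref{blocks}.
\end{itemize}
These conditions are not sufficient.

\begin{example}\label{E:counter}\normalfont
Let $\alpha=k=2$. Let $B_0$ and $B_2$ have three points each, and let $B_1=\{z\}$, $B'_r=\{p_r\}$ for $1\leq r\leq n$, and $B''_1=\{q\}$. Define the distance between distinct points to be
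\begin{itemize}
\item $3$ inside $B_0$ and inside $B_2$;
\item $4$ from the points of $B_0$ to $z$ and to each $p_r$, and from the points of $B_2$ to $z$ and to $q$;
\item $5$ between two of the points $p_r$;
\item $6$ in all other cases.
\end{itemize}
Any symmetric choice of positive distances in $[3,6]$ is a metric. In both cases below, $\theta^*_2(3)$ is the partition \eqref{blocks}, $t_i<2t_j$, and A)--D) hold.

First take $n=1$, change $d(p_1,q)$ to $4$, and let $t_j=t_i=4$. The graph $G^4$ is the cycle through $B_0,\{z\},B_2,\{q\},\{p_1\}$. Its big blocks are $B_0$ and $B_2$, and each component of small blocks is adjacent to both. Nothing is merged, so $\theta^*_2(4)\neq\Pi$.

Next take $n=6$ with the original distances, and let $t_j=4$, $t_i=5$. This time $d(L,R)>t_i$ as well. We get $\theta^*_2(4)=\Pi$, with $\#L=9$ and $\#R=4$. The graph $G^5$ is the path $L,\{z\},R$, whose only big block is $L$. Thus $\theta^*_2(5)=\{X\}\neq\Pi$.

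The statement in \cite{M1} is printed with $\theta_\alpha$, although it concerns $SL^*(\alpha)$. It also fails on that reading, since $\theta_2(4)=\{X\}$ in both cases.
\end{example}

The following version keeps the two sides apart and controls the growth of their blocks.

\begin{theorem}\label{T:bridge}
Assume \eqref{blocks} with $k\geq2$, condition {\rm B)}, and the following.
\begin{itemize}
\item[a)] $d(B_{\ell-1},B_\ell)\leq t_j$ for $1\leq\ell\leq k$, and $d(L,R)>t_i$.
\item[b)] Every inner block satisfies $\alpha\cdot\#B_\ell<\max\{\#B_0,\#B_k\}$ and $\dim F_{t_i}(B_\ell)\leq\alpha$.
\item[c)] For $j\leq h\leq i$, every block $C$ of $\theta^*_\alpha(t_{h-1})$ contained in $L$ or in $R$ satisfies $\#C\leq\alpha\min\{\#B_0,\#B_k\}$. If it is disjoint from $B_0\cup B_k$, it also satisfies $\dim F_{t_i}(C)\leq\alpha$.
\end{itemize}
Then $\theta^*_\alpha(t_i)=\Pi$.
\end{theorem}

\begin{proof}
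By \eqref{link}, two blocks $C,C'$ with $d(C,C')\leq t$ and $\dim F_t(C)\leq\alpha$ are linked at level $t$ by a closest pair of points.

Let $j\leq h\leq i$ and suppose that $\theta^*_\alpha(t_{h-1})$ refines $\Pi$, as it does for $h=j$. Let $P\supset B_0$ and $Q\supset B_k$ be blocks of this partition. By a) and b), $P,B_1,\dots,B_{k-1},Q$ is a path in a component $A$ of $G^{t_h}$. The inner blocks are small by b). So a largest block of $A$ lies in $L$ or $R$, and $P,Q$ are big by c).

By B), the inner blocks have no neighbours except one another, $P$ and $Q$. They therefore form a component of $S(A)$. No edge joins a block in $L$ to a block in $R$, so $P$ and $Q$ lie in different components of $H(A)$. Hence the inner blocks are left unchanged. Each merger involves a connected set of the other blocks, and such a set lies within $L$ or within $R$. Thus $\theta^*_\alpha(t_h)$ refines $\Pi$, and by induction so does $\theta^*_\alpha(t_i)$.

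For $h=i$, every block in $L$ other than $P$ is adjacent to $P$, by B) and c). The big ones lie in the component $K$ of $H(A)$ containing $P$. The components of small blocks in $L$ have all their neighbours in $L$, so $K$ is the only component of $H(A)$ adjacent to them. Therefore $L$ becomes one block, and by symmetry so does $R$.
\end{proof}

\begin{definition}[{\cite[Definition 7.4]{M1}}]
A method is \textbf{$\alpha$-bridge-unchaining} if it is weakly unchaining for the parameter $\alpha$ and its dendrogram $\theta$ always has the following property. Suppose that $\theta(t_{i-1})$ consists of two blocks $U,V$ and singletons $\{z_0\},\dots,\{z_p\}$, $\{x_1\},\dots,\{x_n\}$, $\{y_1\},\dots,\{y_m\}$, where
\begin{itemize}
\item consecutive points $z_\ell$ are at distance $t_i$, nonconsecutive ones are farther apart, and $z_1,\dots,z_{p-1}$ are more than $t_i$ from $U\cup V$;
\item $z_0$ and all $x_r$ are within $t_i$ of $U$, and $z_p$ and all $y_s$ are within $t_i$ of $V$;
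\item the sets $L=U\cup\{x_1,\dots,x_n\}$ and $R=V\cup\{y_1,\dots,y_m\}$ are more than $t_i$ apart, and all $x_r,y_s$ are more than $t_i$ from every $z_\ell$;
\item $\alpha<\max\{\#U,\#V\}<\alpha\min\{\#U,\#V\}$.
\end{itemize}
Then $\theta$ takes the value $\{L,\{z_0\},\dots,\{z_p\},R\}$.
\end{definition}

\begin{corollary}[{\cite[Corollary 7.7]{M1}}]
The method $SL^*(\alpha)$ has the $\alpha$-bridge-unchaining property.
\end{corollary}

\begin{proof}
Weak unchaining is Corollary \ref{C:star}. For the rest, apply Theorem \ref{T:bridge} with $j=i$, end blocks $U,V$ and inner blocks $\{z_0\},\dots,\{z_p\}$. The second and third conditions of the definition give B) and a). The fourth gives b) and c), since all blocks of $\theta^*_\alpha(t_{i-1})$ other than $U,V$ are singletons.
\end{proof}

\section{Discussion}\label{S:discussion}

The original proof of Theorem \ref{T:main} was already elementary, and the gain here comes from removing its intermediate steps. What remains shows which features of the method matter. Separation holds for every procedure that starts from the singletons and, at each level $t$, merges blocks only within components of $G^t$. Exact recovery follows if the procedure also merges every component that is a complete graph. Neither the triangle inequality nor the connectedness assumptions of \cite{M1} are used.

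Chaining through smaller blocks is more delicate. A dense block stays dense as it grows, but a big block can become small when another one grows faster, as in Example \ref{E:counter}. This is why condition c) of Theorem \ref{T:bridge} refers to the intermediate levels.

\end{document}
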